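# IDENTIFIABILITY IN RANDOM-DESIGN REGRESSION AND OTHER MODELS BASED ON LATENT NON-GAUSSIAN LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A long-range dependent moving average is observed through an unknown memoryless channel, which may be noisy and many-to-one. Examples are a single threshold, and random-design regression in which the error is an unknown function of the moving average and the explanatory vector. Suppose that the innovations are not normal and have an exponential moment and a polynomially decaying characteristic function, that the coefficients are nonzero, regularly varying and of bounded variation, and that the channel is aperiodic in a spectral sense. We show that the law of the observations then determines the channel, the innovation distribution and the multiset of coefficients, up to the scale and sign of the latent process. For smoothly varying coefficients their order is determined as well. In that case a minimum distance estimator of the whole system is strongly consistent over compact classes of filters and innovation laws, with no smoothness required of the channel. Identifiability can fail when the coefficients are summable.

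*Key words and phrases:* Blind deconvolution, exponential tilting, identifiability, long-memory errors, moving averages, power rank, random-design regression, relative entropy.

## 1. Introduction

Let $\{\varepsilon_i\}_{i=-\infty}^{\infty}$ be independent copies of a variable $\varepsilon$ with law $\nu$, mean zero and variance one, and put

$$Z_i=\sum_{j=1}^{\infty}a_j\varepsilon_{i-j},\qquad a_j=\frac{L_0(j)}{j^{\beta}}\neq0,\qquad \frac12<\beta<1, \tag{1.1}$$

where $L_0$ is slowly varying. Changing the sign of $\varepsilon$ if necessary, we take $a_j>0$ for large $j$. The covariances satisfy

$$r(n):=E(Z_0Z_n)\sim C_\beta\,n\,a_n^2,\qquad C_\beta=\int_0^\infty(x+x^2)^{-\beta}dx, \tag{1.2}$$

so they vary regularly with index $-\alpha$, where $\alpha=2\beta-1$. Csörgő and Mielniczuk (2000) studied the regression model

$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i),\qquad E(G(Z_1,\mathbf x))=0, \tag{1.3}$$

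in which $G$ is unknown and the $\mathbf X_i$ are independent, identically distributed and independent of $\{Z_i\}$. They established a smoothing dichotomy for the kernel estimator of $g$. Its dividing line and its large-bandwidth limit are expressed through $r(n)$ and the first nonvanishing derivative at $z=0$ of $G_\infty(z,\mathbf x)=E(G(z+Z_1,\mathbf x))$. The order of that derivative is the power rank of Ho and Hsing (1997).

None of $G$, $\nu$ and $\{a_j\}$ is observed, and $G_\infty(z,\mathbf x)$ describes a shift of the latent level that never takes place. How much of this structure is a property of the data? If the $Z_i$ were independent, almost none of it would be, since any invertible distortion of the latent scale could be absorbed into $G$.

We prove that under long memory all of it is, apart from the scale and sign of $Z_i$. This requires non-normal innovations with an exponential moment and mild smoothness, an aperiodicity condition on $G$, and some regularity of $\{a_j\}$. Bounded variation suffices to recover $G$, $\nu$ and the coefficients up to their order (Theorem 1), and smooth variation gives the order too (Theorem 2). No monotonicity, continuity or invertibility of $G$ is needed, and unobserved independent noise may enter at each time. Under these conditions, for example, the law of the binary sequence $I\{Z_i>0\}$ determines the whole innovation distribution and every ratio $a_j/a_1$.

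When $\{Z_i\}$ itself is observed, uniqueness of non-Gaussian moving-average representations is classical; see Lii and Rosenblatt (1982), Findley (1986) and Cheng (1992). A filter followed by a nonlinearity is known in engineering as a Wiener system. Greblicki (1997) and Bai and Reyland (2009) allow non-invertible nonlinearities but observe the input, while the blind method of Taleb, Solé and Jutten (2001) assumes invertibility. Invertibility is also the usual assumption in nonlinear independent component analysis (Hyvärinen, Khemakhem and Monti (2023)), as monotonicity is in nonseparable regression (Matzkin (2003)). An, Kevrekidis, Lu and Maggioni (2022) treat non-invertible observation functions when the law of the latent process is known, and Gassiat, Le Corff and Lehéricy (2020) treat unknown additive noise. We are not aware of an earlier result in which the filter, a non-Gaussian innovation law and a non-invertible channel are all unknown.

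The proof shows that long memory makes the data reveal the outcome of two interventions. First, moving the latent level over a stretch of length $N$ costs relative entropy $o(N)$, and changes of measure this cheap can do nothing else locally. This identifies the response to a level shift. Second, the covariance of two distant observables contains, beneath the familiar powers of $r(n)$, a term of order $a_n$ that measures the response to an exponential tilt of the innovations. We extract it repeatedly, to all orders in the tilt, and this separates the channel from the latent law. Section 2 states the conditions and the lemmas behind these two steps. The results are in Section 3 and all proofs are in Section 4.

## 2. Preliminaries

We work with observations

$$V_i=\Gamma(Z_i,U_i),\qquad i\in\mathbb Z, \tag{2.1}$$

where $\Gamma$ is a Borel function with values in a Polish space $\mathbb V$, and the $U_i$ are independent, identically distributed and independent of the innovations. The *channel* $K(z,\cdot)$ is the law of $\Gamma(z,U_0)$; every Markov kernel from $\mathbb R$ to $\mathbb V$ arises in this way. Model (1.3) is the case $V_i=(Y_i,\mathbf X_i)$, $U_i=\mathbf X_i$.

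A *system* is a triple $(a,\nu,K)$ with $a=\{a_j\}$ and $\nu$ as in (1.1). Two systems are *equivalent* if they give the same law to $\{V_i\}$. Objects belonging to the second system carry a tilde, and $\tilde\beta=\beta$ is not presupposed.

Set $a_j=0$ for $j\le0$, $\Delta a_j=a_{j+1}-a_j$ and $Kf(z)=\int f(w)K(z,dw)$. The spectrum of a bounded function $\phi$ on $\mathbb R$ is the support of its distributional Fourier transform $\widehat\phi$. The letter $C$ denotes constants that may change from place to place. Consider the following conditions.

$\mathbb C_1$: For some $c_0,C_0,\delta>0$, $E(e^{c_0|\varepsilon|})\le C_0$ and $|E(e^{\mathrm ix\varepsilon})|\le C_0(1+|x|)^{-\delta}$, $x\in\mathbb R$;

$\mathbb C_2$: $\sum_j|\Delta a_j|<\infty$;

$\mathbb C_3$: $j^l\Delta^la_j/a_j\to(-1)^l\beta(\beta+1)\cdots(\beta+l-1)$ as $j\to\infty$, for each $l\in\mathbb N$;

$\mathbb C_4$: For some bounded Borel $f:\mathbb V\to\mathbb R$, the spectrum of $Kf$ has a finite accumulation point.

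The smoothness part of $\mathbb C_1$ is that of Giraitis, Koul and Surgailis (1996). Standardized uniform, gamma, Laplace and logistic laws satisfy $\mathbb C_1$. Condition $\mathbb C_2$ holds for every eventually monotone sequence. Condition $\mathbb C_3$ is the discrete form of smooth variation (Bingham, Goldie and Teugels (1987, Section 1.8)) and implies $\mathbb C_2$. It holds whenever $a_j$ has an asymptotic expansion in $j^{-\beta},j^{-\beta-1},\ldots$, as for fractional ARIMA filters. Neither condition restricts any finite set of coefficients, and the filter need not be invertible.

The aperiodicity condition $\mathbb C_4$ holds as soon as

$$\text{some }\phi=Kf\text{ is not a.e. constant and has a limit at }+\infty\text{ or at }-\infty. \tag{2.2}$$

Indeed, suppose the spectrum of such a $\phi$ has no finite accumulation point, and let $h$ be a Schwartz function with $\widehat h$ of compact support. Then $\phi*h$ is bounded with finite spectrum, so it is a trigonometric polynomial. Having a limit, it is constant. Letting $h$ run through an approximate identity makes $\phi$ constant, a contradiction. Thus $\mathbb C_4$ covers thresholds, censoring, indicators of bounded intervals, nonconstant polynomials, and volatility models $V_i=e^{Z_i}U_i$ with $P\{U_0\ne0\}>0$.

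We use $\mathbb C_4$ only through the following consequence, for $\phi=Kf$:

$$\text{if }B\text{ is real-analytic on }\mathbb R\text{ and }B\widehat\phi=0,\text{ then }B\equiv0. \tag{2.3}$$

It holds because a smooth function that annihilates a distribution vanishes on its support.

Next we describe the two interventions. Put $M(w)=E(e^{w\varepsilon})$, and $\kappa=\log M$ near zero. For real $|\lambda|\le\lambda_0$, with $\lambda_0$ small, let $\nu_\lambda$ be the exponentially tilted and recentered innovation law. Its variance is $\kappa''(\lambda)$ and its characteristic function is

$$\varphi_\lambda(x)=e^{-\mathrm ix\kappa'(\lambda)}M(\lambda+\mathrm ix)/M(\lambda).$$

Let $P_{\theta,\lambda}$ be the law of $\{\Gamma(Z_i+\theta,U_i)\}$ when the innovations have law $\nu_\lambda$, and write $P_\theta=P_{\theta,0}$. These laws are stationary and ergodic. Only $P_0$ is observed.

A *cylinder function* is a bounded real Borel function $\Phi$ of $(V_1,\ldots,V_k)$ for some $k$. Write

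$$u_\Phi(\theta,\lambda)=E_{\theta,\lambda}(\Phi),\qquad u_f=u_{f(V_1)}.$$

Primes and superscripts $(q)$ on these functions denote derivatives in $\theta$.

Under $\nu_\lambda$, let $\chi_{k,\lambda}(\mathbf s)$ be the characteristic function of $(Z_1,\ldots,Z_k)$, let $\chi_\lambda=\chi_{1,\lambda}$, and let $\Xi_{n,\lambda}(\mathbf s,t)$ be the characteristic function of $(Z_1,\ldots,Z_k,Z_n)$. For a smooth function $F=F_\lambda(\mathbf s)$ put

$$\|F\|_m=\max_{|\mu|\le m}\ \sup_{|\lambda|\le\lambda_0,\ \mathbf s}(1+|\mathbf s|)^m|\partial^\mu F|,$$

the derivatives being taken in $(\lambda,\mathbf s)$. For bounded $\phi$ define

$$[\phi,F](\theta,\lambda)=\int\phi(\mathbf z+\theta\mathbf 1)\check F_\lambda(\mathbf z)\,d\mathbf z,$$

where $\check F_\lambda$ is the inverse Fourier transform, normalized to turn characteristic functions into densities. Any given derivative of $[\phi,F]$ is bounded by $C\|\phi\|_\infty\|F\|_m$ for a suitable $m$. In one dimension, the Fourier transform of $[\phi,F]$ in $\theta$ is $F_\lambda\widehat\phi$. Also, $u_\Phi=[\bar\Phi,\chi_k]$, where $\bar\Phi(\mathbf z)$ is the integral of $\Phi$ with respect to $K(z_1,\cdot)\otimes\cdots\otimes K(z_k,\cdot)$.

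**Lemma 1.** *Suppose $\mathbb C_1$ holds. Then $\|\chi_k\|_m<\infty$ and $\limsup_n\|\Xi_n\|_m<\infty$ for all $k$ and $m$. The function $\chi_\lambda(s)$ is analytic in $(\lambda,s)$ near $\{0\}\times\mathbb R$. For bounded Borel $f$, the function $u_f$ and all its $\lambda$-derivatives are entire in $\theta$.*

The next lemma isolates the tilt. Its leading covariance term is well known from Giraitis, Koul and Surgailis (1996) and Ho and Hsing (1997). What matters here is the term of order $a_n$.

**Lemma 2.** *Suppose $\mathbb C_1$ and $\mathbb C_2$ hold. Let $u=u_\Phi$ and $v=u_f$ for a cylinder function $\Phi$ and a bounded Borel $f$. Put $\rho_n=\kappa''(\lambda)r(n)$ and choose an integer $q_0$ with $(q_0+1)\alpha>\beta$. Then*

$$E_{\theta,\lambda}\big(\Phi f(V_n)\big)=\sum_{q=0}^{q_0}\frac{\rho_n^q}{q!}\,u^{(q)}v^{(q)}+a_n\,(\partial_\lambda u)\,v'+o(a_n), \tag{2.4}$$

*and every $\lambda$-derivative of the remainder is also $o(a_n)$.*

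Note that $a_n=o(r(n))$ by (1.2). The last lemma transports a level shift from one system to another. Put $A_N=\sum_{j\le N}|a_j|$.

**Lemma 3.** *Let two equivalent systems satisfy $\mathbb C_1$ and $\mathbb C_2$. There is a constant $C$ such that for each $\theta>0$ there are probability measures $\mu_N$ on $\mathbb R$ with*

$$\int u_\Phi(t,0)\,\mu_N(dt)\to\int_0^1\tilde u_\Phi(\theta x^{1-\tilde\beta},0)\,dx \tag{2.5}$$

*for every cylinder function $\Phi$, and*

$$\int|t|\,\mu_N(dt)\le C\theta\,\frac{A_N}{\tilde A_N}+o(1). \tag{2.6}$$

## 3. Results

For $c\neq0$, multiplying the latent process by $c$ and undoing this inside the channel leaves the observations unchanged. Under our conditions this is the only ambiguity in the channel and in the innovation law.

**Theorem 1.** *Let $(a,\nu,K)$ and $(\tilde a,\tilde\nu,\tilde K)$ be equivalent systems, both satisfying $\mathbb C_1$ and $\mathbb C_2$. Suppose that $\nu$ is not normal and $K$ satisfies $\mathbb C_4$. Then there is a constant $c\ne0$ such that*

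(i) *$\tilde\nu$ is the law of $\operatorname{sgn}(c)\,\varepsilon$;*

(ii) *$\tilde K(cz,\cdot)=K(z,\cdot)$ for Lebesgue-almost every $z$;*

(iii) *$\{\tilde a_j\}$ is a rearrangement of $\{|c|a_j\}$, and $\tilde a_n/a_n\to|c|$.*

Nothing is assumed about $\tilde K$, and $\tilde\nu$ is not assumed to be non-normal. If both coefficient sequences are nonincreasing, then (iii) already gives $\tilde a=|c|a$. In general the order is recovered from still smaller terms of the covariance.

**Theorem 2.** *If, in addition to the conditions of Theorem 1, both coefficient sequences satisfy $\mathbb C_3$, then $\tilde a_j=|c|a_j$ for every $j$. In particular, the processes $\{\tilde Z_i\}$ and $\{cZ_i\}$ have the same law.*

Long memory cannot be dispensed with. Take any summable sequence with $a_1>4\sum_{j\ge2}|a_j|$, for instance one with $a_j=j^{-\beta}$, $j\ge2$, for an arbitrary $\beta>1$. Let $\varepsilon$ have any smooth symmetric density of unit variance supported in $\{1/2\le|x|\le2\}$. Then $I\{Z_i>0\}=I\{\varepsilon_{i-1}>0\}$ is a sequence of fair coin tosses, whatever the density and the coefficients. Thus the range $\beta<1$ cannot be extended beyond $\beta=1$. We do not treat that boundary value.

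The other two structural assumptions cannot be dropped either. For normal innovations the filters $(1+bS)(1-S)^{\beta-1}$ and $(b+S)(1-S)^{\beta-1}$, where $S$ is the backshift and $0<b<1$, give the same latent law. If $\varepsilon$ is uniform on $[-\sqrt3,\sqrt3]$ and $V_i$ is $Z_i$ modulo $2\sqrt3|a_1|$, then the $V_i$ are independent and uniform for all choices of $a_2,a_3,\ldots$.

We now return to regression. Here "almost everywhere" refers to the product of Lebesgue measure and the law of $\mathbf X_1$.

**Corollary.** *Let two models of the form (1.3) satisfy $\mathbb C_1$ and $\mathbb C_2$ and give the same law to $\{(Y_i,\mathbf X_i)\}$. In the first model suppose that $\nu$ is not normal, that $G$ is not almost everywhere equal to a function of $\mathbf x$ alone, and that for each $\mathbf x$ the limit of $G(z,\mathbf x)$ as $z\to\infty$ exists in $[-\infty,\infty]$. Then for some $c\neq0$ conclusions* (i) *and* (iii) *hold, and*

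$$\tilde g(\mathbf x)=g(\mathbf x),\qquad\tilde G(cz,\mathbf x)=G(z,\mathbf x)\quad\text{almost everywhere}.$$

*If both models satisfy $\mathbb C_3$, then also $\tilde a=|c|a$.*

In this situation $\tilde Z_1$ is distributed as $cZ_1$. Hence, for almost every $\mathbf x$, we have $\tilde G_\infty(cz,\mathbf x)=G_\infty(z,\mathbf x)$ wherever these are defined. The power rank, and up to scale every coefficient of the Ho–Hsing expansion, is therefore a function of the observable law.

As an illustration, take $Y_i=I\{g_0(\mathbf X_i)+Z_i>0\}$ with an arbitrary real Borel function $g_0$. With independent errors of unknown distribution, only $P\{Z_1>-g_0(\mathbf x)\}$ can be learned. Under (1.1), $\mathbb C_1$ and $\mathbb C_2$, with non-normal innovations, both $g_0$ and the error distribution are determined up to a common positive factor. No parametric index and no support condition on the design is needed.

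Since Theorem 1 leaves the competing channel unrestricted, an estimator may search over all channels. Embedding $\mathbb V$ in a compactification, assume that it is a compact metric space. Introduce three parameter sets.

- $\mathcal A$ is a compact subset of $\ell^2$ whose members satisfy (1.1), $\mathbb C_3$ and $\sum a_j^2=1$.
- $\mathcal N$ is the set of all laws with mean zero and variance one that satisfy $\mathbb C_1$ with given $c_0,C_0,\delta$, under weak convergence.
- $\mathcal K$ is the set of all channels, modulo equality almost everywhere, under weak convergence of the measures $e^{-z^2}dz\,K(z,dw)$.

For example, $\mathcal A$ may consist of the normalizations of all sequences $j^{-\beta}+b_j$ with $0\le b_j\le Ce^{-j}$ and $\beta$ in a compact subinterval of $(1/2,1)$.

Let $\Phi_1,\Phi_2,\ldots$ enumerate the products $f_1(V_1)\cdots f_k(V_k)$, $k\in\mathbb N$, with factors from a countable dense subset of the unit ball of $C(\mathbb V)$. Let $\widehat\Phi_{l,n}$ be the average of $\Phi_l$ over the consecutive blocks of $V_1,\ldots,V_n$, or zero if there is no such block. Let $\widehat\tau_n$ be a measurable minimizer of

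$$d_n(\tau)=\sum_{l=1}^\infty2^{-l}\big|\widehat\Phi_{l,n}-E_\tau(\Phi_l)\big|,\qquad\tau\in\mathcal A\times\mathcal N\times\mathcal K.$$

**Theorem 3.** *Suppose the true system $\tau_0=(a,\nu,K)$ belongs to $\mathcal A\times\mathcal N\times\mathcal K$, $\nu$ is not normal and $K$ satisfies $\mathbb C_4$. Let $\tau_0^-$ be its reflection, obtained by replacing $\varepsilon$ by $-\varepsilon$ and $K(z,\cdot)$ by $K(-z,\cdot)$. Then $\widehat\tau_n$ exists, and its distance from $\{\tau_0,\tau_0^-\}$ tends to zero almost surely.*

The proofs use analytic continuation, and no rate of convergence is claimed.

## 4. Proofs

**Proof of Lemma 1.** Apply the three-lines theorem to $w\mapsto M(w)e^{(w-\mathrm ix)^2}$ on the strips $0\le\pm\operatorname{Re}w\le c_0$. It gives $|M(\lambda+\mathrm ix)|\le C(1+|x|)^{-\delta/2}$ for $|\lambda|\le c_0/2$. Moreover, $|\varphi_0(x)|<1$ for $x\neq0$, and $|\varphi_\lambda(x)|\le1-x^2/4$ for $(\lambda,x)$ near the origin. Hence we can fix $\lambda_0,\gamma>0$ such that

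$$|\varphi_\lambda(x)|\le(1+x^2)^{-\gamma},\qquad|\lambda|\le\lambda_0,\ x\in\mathbb R. \tag{4.1}$$

All derivatives of $\varphi_\lambda(x)$ grow at most polynomially in $x$, while $\varphi_\lambda(0)=1$ and $\varphi_\lambda'(0)=0$ for every $\lambda$. So if $\sum_j|\mathbf b_j|^2\le C$, every derivative of positive order of $\varphi_\lambda(\langle\mathbf s,\mathbf b_j\rangle)$ in $(\lambda,\mathbf s)$ is bounded by $|\mathbf b_j|^2$ times a polynomial in $|\mathbf s|$. By Leibniz's rule, for $|\mu|\le m$,

$$\Big|\partial^\mu\prod_j\varphi_\lambda(\langle\mathbf s,\mathbf b_j\rangle)\Big|\le C(1+|\mathbf s|)^C\sup_{\#I\le m}\ \prod_{j\notin I}\big(1+\langle\mathbf s,\mathbf b_j\rangle^2\big)^{-\gamma}. \tag{4.2}$$

For $\chi_k$ we have $\mathbf b_j=(a_{j+1},\ldots,a_{j+k})$, $j>-k$. Every tail of this sequence spans $\mathbb R^k$. Otherwise $\{a_j\}$ would eventually satisfy a nontrivial linear recurrence with constant coefficients and, tending to zero, would decay exponentially. There are thus infinitely many disjoint bases among the $\mathbf b_j$. Each basis not meeting $I$ contributes a factor $O((1+|\mathbf s|)^{-2\gamma})$ to (4.2), so $\|\chi_k\|_m<\infty$.

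Next, $\Xi_{n,\lambda}(\mathbf s,t)=\prod_{j\in\mathbb Z}\varphi_\lambda(\langle\mathbf s,\mathbf b_j\rangle+ta_{n+j})$. Each of the same bases contributes $O((1+|\mathbf s|)^{-2\gamma}(1+|t|)^{2\gamma})$, uniformly in $n$. For any fixed $J$ and all large $n$, the product also contains $\varphi_\lambda(ta_1),\ldots,\varphi_\lambda(ta_J)$. Choosing first enough bases and then $J$ large gives $\limsup_n\|\Xi_n\|_m<\infty$.

Since $\varphi_\lambda(x)=1+O(|x|^2)$ for small complex $\lambda$ and $x$, the product $\chi_\lambda(s)$ converges locally uniformly in a complex neighborhood of $\{0\}\times\mathbb R$, and is analytic there. Finally, because $\beta<1$, there is a $p>1$ such that $|sa_j|\ge1$ for at least $|s|^p$ indices when $|s|$ is large. By (4.2), every derivative of $\chi_\lambda(s)$ is $O(\exp(-|s|^p/C))$. Thus $e^{\mathrm i\theta s}\chi_\lambda(s)$ is entire in $\theta$ with respect to each norm $\|\cdot\|_m$, and the last assertion follows. ∎

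We record two consequences of this proof. First, its bounds survive the deletion of a fixed number of factors, uniformly in their choice. Second, (4.1) and finitely many bases give an integrable majorant, also for long truncations of $\chi_k$ and for products whose factors have different values of $\lambda$. Pointwise convergence of such characteristic functions therefore implies $L^1$ convergence of the densities, by Fourier inversion and Scheffé's theorem.

**Proof of Lemma 2.** Write $\sigma=s_1+\cdots+s_k$. Multiplying $\chi_k$ by $\mathrm i\sigma$, or $\chi(t)$ by $\mathrm it$, corresponds to differentiating in $\theta$. It therefore suffices to prove, for each $m$, that

$$\Big\|\Xi_n-\chi(t)\Big\{\sum_{q=0}^{q_0}\frac{(-\rho_nt\sigma)^q}{q!}\chi_k(\mathbf s)+\mathrm ita_n\partial_\lambda\chi_k(\mathbf s)\Big\}\Big\|_m=o(a_n). \tag{4.3}$$

Let $\Omega_n=\{|\mathbf s|+|t|\le n^\eta\}$, with $\eta>0$ small. By Lemma 1, both functions in (4.3) are asymptotically bounded in every norm. The complement of $\Omega_n$ therefore contributes less than any power of $n^{-1}$.

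On $\Omega_n$, write $F=O^*(\xi)$ if $F$ and its derivatives of order at most $m$ are bounded by $C\xi(1+|\mathbf s|+|t|)^C$. The exponents $C$ below do not depend on $\eta$. Hence, for $\eta$ small enough, a term $O^*(a_nr(n))$ contributes $o(a_n)$ to (4.3).

For $j>-k$ put $x_j=\langle\mathbf s,\mathbf b_j\rangle$ and $y_j=ta_{n+j}$. Regular variation gives $\sup_{j>-k}|a_{n+j}|=O(a_n)$, so $y_j$ and $x_jy_j$ tend to zero uniformly on $\Omega_n$. For small $y$ define

$$\psi_\lambda(x,y)=e^{\kappa''(\lambda)xy}\,\varphi_\lambda(x+y)/\varphi_\lambda(y).$$

On $\Omega_n$ we then have the identity

$$\Xi_n=\chi(t)\,\exp\Big(-\kappa''(\lambda)\,t\sum_{p=1}^ks_p\,r(n-p)\Big)\prod_{j>-k}\psi_\lambda(x_j,y_j). \tag{4.4}$$

Direct differentiation shows that

$$\psi_\lambda(0,y)=1,\qquad\psi_\lambda(x,0)=\varphi_\lambda(x),\qquad\partial_y\psi_\lambda(x,0)=\varphi_\lambda'(x)+\kappa''(\lambda)x\varphi_\lambda(x)=\mathrm i\,\partial_\lambda\varphi_\lambda(x).$$

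Thus $\psi_\lambda(x,y)-\varphi_\lambda(x)-\mathrm iy\partial_\lambda\varphi_\lambda(x)$ equals $xy^2$ times a smooth function. The derivatives of that function grow polynomially in $x$ when $y$ is small and $|xy|\le1$. Consequently

$$e_j:=\psi_\lambda(x_j,y_j)-\varphi_\lambda(x_j)=\mathrm iy_j\partial_\lambda\varphi_\lambda(x_j)+O^*(|\mathbf b_j|a_{n+j}^2).$$

The first term on the right is $O^*(a_n|\mathbf b_j|^2)$, and $\sum_j|\mathbf b_j|a_{n+j}^2=O(a_nr(n))$.

Expand $\prod_j(\varphi_\lambda(x_j)+e_j)$. By (4.2), all subproducts of the $\varphi_\lambda(x_j)$ are uniformly $O^*(1)$. The pointwise quantity $\sum_{|\mu|\le m}|\partial^\mu F|/\mu!$ is submultiplicative, so the terms with two or more factors $e_j$ sum to $O^*(a_n^2)$. We obtain

$$\prod_j\psi_\lambda(x_j,y_j)=\chi_k+\mathrm it\sum_ja_{n+j}T_j+O^*(a_nr(n)),\qquad T_j=\partial_\lambda\varphi_\lambda(x_j)\prod_{l\ne j}\varphi_\lambda(x_l).$$

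Here $\|T_j\|_m\le C|\mathbf b_j|^2$ and $\sum_jT_j=\partial_\lambda\chi_k$. Since $a_{n+j}/a_n\to1$ boundedly, dominated convergence gives $\|\sum_ja_{n+j}T_j-a_n\partial_\lambda\chi_k\|_m=o(a_n)$.

Similarly, by $\mathbb C_2$ and $\sum_{j\ge0}\Delta a_j=0$,

$$r(n-1)-r(n)=\sum_{j\ge0}(\Delta a_j)\,a_{n+j}=o(a_n).$$

As $r(n)^{q_0+1}=o(a_n)$, the exponential in (4.4) equals $\sum_{q\le q_0}(-\rho_nt\sigma)^q/q!+O^*(o(a_n))$. In particular it is $1+O^*(r(n))$. Multiply the two expansions. The polynomial weights in the terms $O^*(o(a_n))$ are absorbed by the rapid decay of $\chi(t)\chi_k(\mathbf s)$, and (4.3) follows. ∎

**Proof of Lemma 3.** In the second system, replace the law of $\tilde\varepsilon_t$, $0\le t<N$, by its exponential tilt with mean $\theta/\tilde A_N$, without recentering. Call the resulting measure $\tilde Q_N$. Its relative entropy with respect to the original measure is

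$$D_N\sim\frac{N\theta^2}{2\tilde A_N^2}=o(N).$$

If $n/N\to x\in(0,1)$, then under $\tilde Q_N$ the means of $\tilde Z_{n+1},\ldots,\tilde Z_{n+k}$ tend to $\theta x^{1-\tilde\beta}$, by Karamata's theorem. The density of the centered vector tends in $L^1$ to the untilted density, by the remark after the proof of Lemma 1. Writing $\Phi^{[n]}=\Phi(V_{n+1},\ldots,V_{n+k})$, we get

$$\frac1N\sum_{n=1}^NE_{\tilde Q_N}(\Phi^{[n]})\to\int_0^1\tilde u_\Phi(\theta x^{1-\tilde\beta},0)\,dx. \tag{4.5}$$

Now pass to the first system. Let $\mathbb P$ be the law of the independent pairs $\omega_t=(\varepsilon_t,U_t)$, and let $\mathcal F_t=\sigma(\omega_s:s\le t)$. Let $\Lambda_N$ be the density, with respect to $P_0=\tilde P_0$, of the law of the observations under $\tilde Q_N$. Define $dQ_N=\Lambda_N(\{V_i\})\,d\mathbb P$. The observations have the same law under $Q_N$ as under $\tilde Q_N$, so (4.5) holds for $Q_N$. By data processing, the relative entropy of $Q_N$ with respect to $\mathbb P$ is at most $D_N$.

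Let $d_t$ be the $Q_N$-expected relative entropy of the conditional law of $\omega_t$ given $\mathcal F_{t-1}$, with respect to its law under $\mathbb P$. The chain rule gives

$$\sum_{t\in\mathbb Z}d_t\le D_N. \tag{4.6}$$

We use a sequential coupling in the manner of Marton (1996). For a 1-Lipschitz $h$ with $\nu$-mean zero, $\mathbb C_1$ gives $\log\int e^{yh}d\nu\le Cy^2$ for $0<y\le c_0/2$. So for a law $\nu'$ with relative entropy $D$ with respect to $\nu$, the entropy inequality gives $\int h\,d\nu'\le D/y+Cy$. Optimizing in $y$, the $L^1$-Wasserstein distance between $\nu'$ and $\nu$ is at most $C(\sqrt D+D)$.

Let $\varepsilon_t'$ be the image of $\varepsilon_t$ under the increasing map that carries its conditional $Q_N$-law given $\mathcal F_{t-1}$, which is atomless, to $\nu$. Under $Q_N$ the $\varepsilon_t'$ are independent with law $\nu$, and

$$E_{Q_N}|\varepsilon_t-\varepsilon_t'|\le C(\sqrt{d_t}+d_t). \tag{4.7}$$

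Choose integers $\ell=\ell_N\to\infty$ with $\ell D_N=o(N)$, and put

$$\Theta_{n,p}=\sum_{j\ge\ell}a_{j+p}\varepsilon_{n-j},\qquad p=0,1,\ldots.$$

Let $\mu_N$ be the average over $1\le n\le N$ of the $Q_N$-laws of $\Theta_{n,0}$. We have $E_{\mathbb P}(\Phi^{[n]}\mid\mathcal F_{n-\ell})=W_\ell(\Theta_{n,1},\ldots,\Theta_{n,k})$, where

$$W_\ell(\mathbf z)=E\,\bar\Phi\Big(\Big(z_p+\sum_{j<\ell}a_{j+p}\varepsilon_{-j}\Big)_{p=1}^k\Big).$$

By the remark after the proof of Lemma 1, $W_\ell$ converges uniformly to $W(\mathbf z)=E\,\bar\Phi(z_1+Z_1,\ldots,z_k+Z_k)$. The function $W$ is Lipschitz, and $W(t\mathbf 1)=u_\Phi(t,0)$.

Apply Pinsker's inequality, conditionally on $\mathcal F_{n-\ell}$, to the block $(\omega_{n-\ell+1},\ldots,\omega_{n+k})$. With (4.6) it gives

$$\frac1N\sum_{n=1}^N\big|E_{Q_N}\big(\Phi^{[n]}-W_\ell(\Theta_{n,1},\ldots,\Theta_{n,k})\big)\big|\le\|\Phi\|_\infty\sqrt{\frac{2(\ell+k)D_N}{N}}\to0.$$

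By (4.6), (4.7) and $\mathbb C_2$,

$$\frac1N\sum_{n=1}^NE_{Q_N}|\Theta_{n,p}-\Theta_{n,0}|\le C\sum_{j\ge\ell}|a_{j+p}-a_j|\to0.$$

Together with (4.5), these estimates prove (2.5).

For (2.6), put $w_t=N^{-1}\sum_{n=1}^N|a_{n-t}|$. Then $w_t=0$ for $t\ge N$, $w_t\le A_{2N}/N$ for $-N\le t<N$, and $w_t\le Ca_{|t|}$ for $t<-N$. Karamata's theorem gives $\max_tw_t\le CA_N/N$ and $\sum_tw_t^2\le CA_N^2/N$. By (4.7), (4.6) and the Cauchy–Schwarz inequality,

$$\int|t|\,\mu_N(dt)\le\Big(\sum_{j\ge\ell}a_j^2\Big)^{1/2}+C\sum_tw_t(\sqrt{d_t}+d_t)\le o(1)+CA_N\Big(\sqrt{\frac{D_N}N}+\frac{D_N}N\Big).$$

Since $D_N/N\to0$, this is (2.6). ∎

**Proof of Theorem 1.** Take $f$ from $\mathbb C_4$, and put $\phi=Kf$, $\tilde\phi=\tilde Kf$, $v=u_f$ and $\tilde v=\tilde u_f$.

*Step 1: level shifts.* In this step $\lambda=0$. The function $v$ is not constant, for otherwise $s\chi_0(s)\widehat\phi=0$, contrary to (2.3). Nor is $\tilde v$ constant. If it were, Lemma 3 with the systems interchanged would make $\int_0^1v(\theta x^{1-\beta})\,dx$ constant in $\theta>0$, and all Taylor coefficients of $v$ of positive order would vanish.

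We claim that for some $c\ne0$,

$$\tilde r(n)/r(n)\to c^2\quad\text{and}\quad P_t=\tilde P_{ct}\ \text{ for uncountably many }t. \tag{4.8}$$

The claim is symmetric in the two systems, and of $f$ we use only that $v$ and $\tilde v$ are nonconstant. We may therefore assume that $\liminf A_N/\tilde A_N\le1$.

By analyticity, choose $\eta>0$ such that $v'$ and $\tilde v'$ have no zeros in $0<|t|\le\eta$. Apply Lemma 3 with $\theta<\eta$ so small that $C\theta<\eta$. A subsequence of $\{\mu_N\}$ converges weakly to a probability measure $\mu$ with $\mu([-\eta,\eta])>0$. By (2.5),

$$\int P_t\,\mu(dt)=\int_0^1\tilde P_{\theta x^{1-\tilde\beta}}\,dx.$$

Both sides are mixtures of ergodic laws. By uniqueness of the ergodic decomposition, $\tilde P_{\theta x^{1-\tilde\beta}}$ lies in the compact set $\{P_t:|t|\le\eta\}$ for a set of $x$ of positive measure. So for uncountably many $s\in(0,\eta)$ there is a $t\in[-\eta,\eta]$ with $P_t=\tilde P_s$.

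For these pairs $v(t)=\tilde v(s)$. As $\tilde v$ is injective on $[0,\eta]$, different $s$ have different $t$. Uncountably many of the $t$ thus lie in one of the intervals $(0,\eta)$ and $(-\eta,0)$, on which $v$ is strictly monotone. Since $v(0)=\tilde v(0)$, the corresponding pairs lie on the graph of $\zeta=\tilde v^{-1}\circ v$. This function is analytic on an open interval with endpoint zero, and tends to zero at that endpoint.

By Lemma 2, the covariance of $f(V_1)$ and $f(V_n)$ under $P_t=\tilde P_s$ is asymptotic both to $r(n)v'(t)^2$ and to $\tilde r(n)\tilde v'(s)^2$. Hence $\tilde r(n)/r(n)$ has a positive finite limit, equal to $\zeta'(t)^2$ at each of these uncountably many points. So $\zeta'$ is constant, $\zeta(t)=ct$, and (4.8) holds.

Replace $\tilde a$ by $\tilde a/|c|$, $\tilde\varepsilon$ by $\operatorname{sgn}(c)\tilde\varepsilon$ and $\tilde K(z,\cdot)$ by $\tilde K(cz,\cdot)$. From now on $c=1$. By (1.2), $\tilde\beta=\beta$ and $\tilde a_n\sim a_n$. Remove the zeros of $v'$ from the uncountable set in (4.8), and keep only those remaining points that are condensation points. This leaves a nonempty set $\mathcal E$ without isolated points on which $P_\theta=\tilde P_\theta$ and $v'(\theta,0)\neq0$. A smooth function that vanishes on $\mathcal E$ has all its derivatives zero on $\mathcal E$.

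*Step 2: tilts.* We prove by induction on $l$ that

$$\partial_\lambda^{\,p}(u_\Phi-\tilde u_\Phi)(\theta,0)=0\quad\text{for }0\le p\le l,\ \theta\in\mathcal E\text{ and all }\Phi. \tag{4.9}$$

The case $l=0$ is Step 1. Assume (4.9); it then holds for all $\theta$-derivatives too. At each $\theta\in\mathcal E$, regard functions of $\lambda$, through their Taylor expansions, as elements of the finite-dimensional algebra $\mathbb R[\lambda]/(\lambda^{l+1})$. In this algebra $v'$ is invertible.

Subtract the expansions (2.4) for the two systems. Their left-hand sides agree, by (4.9) applied to $\Phi f(V_n)$. For $q\ge2$, the difference $\rho_n^q-\tilde\rho_n^q$ is $\rho_n-\tilde\rho_n$ times an element that tends to zero. With $u=u_\Phi$ we obtain

$$(\tilde\rho_n-\rho_n)\big(u'v'+o(1)\big)=a_n\,\partial_\lambda(u-\tilde u)\,v'+o(a_n). \tag{4.10}$$

First take $u=v$. As $v'^2$ is invertible, $(\tilde\rho_n-\rho_n)/a_n$ converges to an element $\xi$ of the algebra, which depends on neither $\theta$ nor $\Phi$. Since $a_n=o(r(n))$ and $\tilde r(n)\sim r(n)$, it follows that

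$$\kappa''=\tilde\kappa''\pmod{\lambda^{l+1}}. \tag{4.11}$$

For general $\Phi$, (4.10) now gives $\partial_\lambda(u-\tilde u)=\xi u'$. The left-hand side is a multiple of $\lambda^l$ by (4.9). Taking $u=v$ again, we see that $\xi=b\lambda^l/l!$ for some real $b$. Therefore

$$\partial_\lambda^{\,l+1}(u_\Phi-\tilde u_\Phi)(\theta,0)=b\,u_\Phi'(\theta,0)\quad\text{for }\theta\in\mathcal E\text{ and all }\Phi. \tag{4.12}$$

It remains to show that $b=0$. For $\Phi=f(V_1)$, both (4.9) and (4.12) extend to all real $\theta$, by Lemma 1. Put $\chi^{[p]}=\partial_\lambda^p\chi_\lambda|_{\lambda=0}$ and take Fourier transforms:

$$\chi_0\widehat\phi=\tilde\chi_0\widehat{\tilde\phi},\qquad\chi^{[l+1]}\widehat\phi-\tilde\chi^{[l+1]}\widehat{\tilde\phi}=\mathrm ibs\,\chi_0\widehat\phi.$$

Multiply the second equation by $\tilde\chi_0$, substitute the first, and apply (2.3). This yields

$$\tilde\chi_0\chi^{[l+1]}-\chi_0\tilde\chi^{[l+1]}=\mathrm ibs\,\chi_0\tilde\chi_0,\qquad s\in\mathbb R. \tag{4.13}$$

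All the tilted laws are centered, so the left-hand side is $O(s^2)$ as $s\to0$. Hence $b=0$, and the induction is complete. Now (4.11) holds for every $l$, so $\kappa=\tilde\kappa$ and $\nu=\tilde\nu$. This is (i).

*Step 3: coefficients and channel.* By (4.13) with $b=0$ for every $l$, and by analyticity, $\chi_\lambda/\chi_0=\tilde\chi_\lambda/\tilde\chi_0$ near $(\lambda,s)=(0,0)$. There,

$$\log\chi_\lambda(s)=\sum_{p\ge2}\kappa^{(p)}(\lambda)\frac{(\mathrm is)^p}{p!}\sum_ja_j^p.$$

Consequently

$$\big(\kappa^{(p)}(\lambda)-\kappa^{(p)}(0)\big)\Big(\sum_ja_j^p-\sum_j\tilde a_j^p\Big)=0,\qquad p\ge2.$$

By the theorem of Marcinkiewicz (1939), the exponential of a polynomial of degree above two is never a characteristic function. Since $\nu$ is not normal, $\kappa$ is not a polynomial, and no $\kappa^{(p)}$ is constant. The power sums therefore agree for all $p\ge2$. The finite, compactly supported measures $\sum a_j^2\delta_{a_j}$ and $\sum\tilde a_j^2\delta_{\tilde a_j}$ have the same moments and so coincide. This proves (iii), and also $\chi_\lambda=\tilde\chi_\lambda$.

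Finally, let $f_1$ be any bounded Borel function on $\mathbb V$ and put $h=Kf_1-\tilde Kf_1$. By (4.9) and Lemma 1, $\chi^{[p]}\widehat h=0$ for every $p\ge0$. Fix $s\in\mathbb R$. The function $\lambda\mapsto\chi_\lambda(s)$ is analytic near zero. It is the product of a zero-free tail and finitely many factors $\varphi_\lambda(a_js)$, none of which vanishes identically in $\lambda$. So $\chi^{[p]}(s)\ne0$ for some $p$, and $s$ lies outside the support of $\widehat h$. As $s$ was arbitrary, $h=0$ almost everywhere. Letting $f_1$ range over a countable measure-determining class proves (ii). ∎

**Proof of Theorem 2.** Keep the normalization and notation above, so that $\nu=\tilde\nu$ and $K=\tilde K$. By $\mathbb C_3$, both coefficient sequences are eventually positive and strictly decreasing to zero. As no term vanishes, for large $j$ each has its $j$th largest absolute value at position $j$. By (iii), there is a $J$ such that $a_j=\tilde a_j$ for $j>J$, while $(\tilde a_1,\ldots,\tilde a_J)$ is a permutation of $(a_1,\ldots,a_J)$.

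Suppose $a\ne\tilde a$. For real $b$ and $l\ge0$ put

$$w_l(b)=\sum_{j=1}^J\binom jl\big(I\{a_j=b\}-I\{\tilde a_j=b\}\big).$$

Then $w_0\equiv0$. The polynomials $\binom jl$, $l<J$, span all functions on $\{1,\ldots,J\}$, so there is a least $l$ with $w_l\not\equiv0$, and $1\le l<J$.

Newton's formula reads $a_{n+j}=\sum_{p=0}^J\binom jp\Delta^pa_n$ for $j\le J$. Put $\mathbf y_n=(\Delta^pa_n)_{p=0}^J$. For $n>J$, the characteristic functions of $(Z_0,Z_n)$ and $(\tilde Z_0,\tilde Z_n)$ under $\nu_\lambda$ differ by $R_n(s,t)H(s,t\mathbf y_n)$, where

$$R_n(s,t)=\prod_{j>J}\varphi_\lambda(a_js+a_{n+j}t)\prod_{j=1}^n\varphi_\lambda(a_jt),$$

$$H(s,\mathbf y)=\prod_{j=1}^J\varphi_\lambda\Big(a_js+\sum_{p=0}^J\binom jpy_p\Big)-\prod_{j=1}^J\varphi_\lambda\Big(\tilde a_js+\sum_{p=0}^J\binom jpy_p\Big).$$

As in Lemma 1, $R_n$ is asymptotically bounded in every norm. It converges pointwise to $\chi_\lambda(t)\prod_{j>J}\varphi_\lambda(a_js)$, and hence in every norm, by the Arzelà–Ascoli theorem.

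Give a multi-index $\mu=(\mu_0,\ldots,\mu_J)$ the weight $\sum_pp\mu_p$. We claim that $\partial_{\mathbf y}^\mu H(s,\mathbf 0)=0$ if the weight of $\mu$ is less than $l$. The two products in $H$ agree at $\mathbf y=\mathbf 0$. Where they are nonzero, the derivative of order $\mu\neq0$ of the logarithm of the first is

$$\sum_{j=1}^J(\log\varphi_\lambda)^{(|\mu|)}(a_js)\prod_p\binom jp^{\mu_p}.$$

The last product is a polynomial in $j$ whose degree is the weight of $\mu$. By the minimality of $l$, the sum is unchanged when $a$ is replaced by $\tilde a$. The same holds for all multi-indices below $\mu$, so the claim follows on exponentiating. It extends to the isolated zeros in $s$ by continuity. The same computation shows that

$$B_\lambda(s):=\partial_{y_l}H(s,\mathbf 0)\prod_{j>J}\varphi_\lambda(a_js)=\chi_\lambda(s)\sum_bw_l(b)\,(\log\varphi_\lambda)'(bs),$$

where the second expression is valid away from these zeros.

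By $\mathbb C_3$, $|\Delta^la_n|$ has exact order $a_nn^{-l}$, and a monomial $\mathbf y_n^\mu$ of weight $q$ is $O(a_n^{|\mu|}n^{-q})$. Thus every monomial of weight at least $l$, other than $y_l$ itself, is $o(|\Delta^la_n|)$ at $\mathbf y_n$. So is the Taylor remainder of sufficiently high degree, because $|\mathbf y_n|=O(a_n)$. All derivatives of $H$ have polynomial growth. It follows that, in every norm,

$$\frac{R_n(s,t)H(s,t\mathbf y_n)}{\Delta^la_n}\to t\,\chi_\lambda(t)\,B_\lambda(s).$$

Pair both sides with $\phi\otimes\phi$. By (4.9), the left-hand side gives a function whose Taylor series in $\lambda$ vanishes at each $\theta\in\mathcal E$. The right-hand side gives $-\mathrm iv'[\phi,B]$. Since $v'(\theta,0)\ne0$ on $\mathcal E$, we get $\partial_\lambda^p[\phi,B](\theta,0)=0$ on $\mathcal E$ for every $p$.

The function $B$ has the decay and analyticity properties proved for $\chi$ in Lemma 1. Hence these equations hold for all $\theta$, and (2.3) gives $\partial_\lambda^pB_\lambda|_{\lambda=0}\equiv0$ for every $p$. So $B$ vanishes near $(0,0)$. Expanding $B_\lambda/\chi_\lambda$ in $s$, we find

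$$\kappa^{(p+1)}(\lambda)\sum_bw_l(b)\,b^p=0,\qquad p\ge1.$$

Since $\kappa$ is not a polynomial, all these sums vanish. The finitely many $b$ involved are distinct and nonzero, so Vandermonde's determinant gives $w_l\equiv0$. This is a contradiction. ∎

**Proof of the Corollary.** For a box $D$ with rational vertices, put $f(y,\mathbf x)=I_D(\mathbf x)\arctan(y-g(\mathbf x))$. Then $Kf(z)=E(I_D(\mathbf X_1)\arctan G(z,\mathbf X_1))$ has a limit as $z\to\infty$. If all these functions were constant almost everywhere, $G$ would be almost everywhere a function of $\mathbf x$ alone. So (2.2) holds, and Theorems 1 and 2 apply. The measure $K(z,\cdot)$ is carried by the graph of $g+G(z,\cdot)$ over the law of $\mathbf X_1$. Thus (ii) gives $\tilde g(\mathbf x)+\tilde G(cz,\mathbf x)=g(\mathbf x)+G(z,\mathbf x)$ almost everywhere. Finally, $g$ and $\tilde g$ are both versions of $E(Y_1\mid\mathbf X_1=\mathbf x)$. ∎

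**Proof of Theorem 3.** The sets $\mathcal N$ and $\mathcal K$ correspond to tight, weakly closed sets of measures, so the parameter space is compact and metrizable. We show that $E_\tau(\Phi_l)$ is continuous in $\tau$.

Let $(a^n,\nu^n,K^n)\to(a',\nu',K')$. The characteristic functions of $(Z_1,\ldots,Z_k)$ converge pointwise, because $a^n\to a'$ in $\ell^2$ and all innovations have unit variance. Any finite collection of the bases used for $a'$ in Lemma 1 remains uniformly nondegenerate for $a^n$ when $n$ is large. By $\mathbb C_1$ this gives an integrable majorant, so the densities converge in $L^1$. For continuous $f$ we have $K^nf\to K'f$ in the weak-star topology of $L^\infty(\mathbb R)$. Tensor products of bounded weak-star convergent sequences converge weak-star in $L^\infty(\mathbb R^k)$. This proves continuity, and hence the existence of a measurable minimizer.

By the ergodic theorem, $d_n(\widehat\tau_n)\le d_n(\tau_0)\to0$ almost surely. On this event every limit point $\tau$ of $\{\widehat\tau_n\}$ satisfies $E_\tau(\Phi_l)=E_{\tau_0}(\Phi_l)$ for all $l$, so $\tau$ is equivalent to $\tau_0$. Theorems 1 and 2 apply, and the normalization $\sum a_j^2=1$ forces $c=\pm1$. Thus $\tau\in\{\tau_0,\tau_0^-\}$, and compactness completes the proof. ∎
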